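# A Short Analysis of Ensemble++ via Volumes

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Ensemble++ Sampling, introduced by Li, Xu, Wang and Luo, attains the regret of Thompson Sampling, up to logarithmic factors, with an ensemble of size $O(d\log T)$. The existing proof combines a sequential Johnson–Lindenstrauss theorem with two coverings of the sphere. We give a shorter proof that needs none of these. For a fixed vector, one Chernoff bound controls an additive error. If the ensemble ever misrepresents the posterior covariance, the parallelogram law shows that this error is large on a set of substantial volume. Fubini's theorem then shows that this is unlikely. The regret bound follows from a comparison of two independent samples. The argument covers compact, finite and time-varying action sets, and requires less than half the original ensemble size.

## 1 Introduction

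Thompson Sampling explores by acting greedily on a random draw from a posterior. When such draws are expensive, one can use a small collection of perturbed models, each updated as data arrive. The analysis is difficult because the perturbations persist: they influence the actions, and those actions are then used to train the same models.

**Covariance tracking.** Li et al. (2025) address this dependence with Ensemble++, which samples a random linear combination of $M$ ensemble members. Their main theorem (Theorem 4.3 there) bounds its regret in linear bandits. Most of the work lies in showing that the ensemble covariance stays within constant factors of the posterior covariance, in every direction and at every time.

Their proof first obtains a *relative* error bound in one direction, valid across all scales of the variance. It then transfers this bound from a fine net to the sphere. We instead follow each vector only while it lies in the unit ellipsoid of the precision matrix. An *additive* bound at a single scale then suffices, and one ratio of volumes accounts for all directions and scales.

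### 1.1 Key Contributions

- *Covariance tracking by volume.* We prove the tracking lemma from a Chernoff bound, the parallelogram law and Fubini's theorem. The Gaussian initialization is handled in the same Chernoff bound.
- *A direct regret argument.* We use only a second moment and an anti-concentration probability of the reference distribution. No high-probability event for the reference vectors is needed.
- *A weaker hypothesis.* The sufficient ensemble size falls from order $d\log T+d\log(1/\delta)$ to order $d\log(2+T/d)+\log(1/\delta)$.

Section 4 states the results, and Appendices A–C give the complete proofs.

## 2 Background and Related Work

### 2.1 Sequential Decision Making with Linear Rewards

In round $t=1,\dots,T$, the agent is shown a nonempty compact set $\mathcal X_t\subseteq\mathcal X\subset\mathbb R^d$, which may depend on the past. It picks $X_t\in\mathcal X_t$ and observes $Y_t=\langle X_t,\theta^*\rangle+\epsilon_t$. Its regret is
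$$
\mathrm{Regret}(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{x\in\mathcal X_t}\langle x-X_t,\theta^*\rangle .
$$
We write $\|x\|_V^2=x^\top Vx$, and $\mathcal H_t$ for the observed history up to and including $\mathcal X_t$.

### 2.2 Analyses of Ensemble Methods

**Ensemble sampling.** The algorithm of Lu and Van Roy (2017) acts on one ensemble member per round. With $M$ of order $d\log T$, Janz et al. (2024) proved regret $\tilde O(d^{5/2}\sqrt T)$ for a symmetrized version. Janz et al. (2026) obtained $\tilde O(d^{3/2}\sqrt T)$ for Gaussian perturbations through a Brownian embedding. Hwang and Oh (2026) obtain this rate with $M$ of order $d\log d+d\log\log T$ by periodically redrawing the ensemble. These three analyses pass from one direction to all directions by a net.

**Ensemble++.** The only proof of the Ensemble++ theorem that we know is the original one. It relies on the sequential Johnson–Lindenstrauss (JL) theorem of Li (2024), which is proved by applying a self-normalized mixture inequality to a stopped martingale.

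### 2.3 Origins of the Techniques

The increment identity (7) below, and the idea of stopping at the first large error, come from Li (2024).

Averaging over a parameter in place of a union bound is the principle behind the method of mixtures (Abbasi-Yadkori et al., 2011) and PAC-Bayesian bounds for quadratic forms (Oliveira, 2016). Placing a shrunken copy of a convex body near an optimizer is a device of Blum and Kalai (1999). Related volume ratios appear in the martingale bounds of Lee et al. (2024) and Ziemann (2024). Our geometric step is an elementary Remez-type inequality for quadratic forms; compare Brudnyi and Ganzburg (1973).

Comparing the played sample with an optimistic one follows Agrawal and Goyal (2013) and Abeille and Lazaric (2017). Our contribution is to combine these ideas on the shrinking ellipsoids, which makes the sequential JL theorem and the nets unnecessary.

## 3 Linear Ensemble++ Sampling

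Fix $\lambda>0$, a confidence level $\delta\in(0,1/2)$, an inflation constant $\kappa>0$ and a *reference distribution* $P_\zeta$ on $\mathbb R^M$. Throughout, $\Sigma_t=V_t^{-1}$.

**Initialization.** Set $V_0=\lambda I$ and $\mu_0=0$. Let $A_0\in\mathbb R^{d\times M}$ have independent $\mathcal N(0,\Sigma_0/M)$ columns.

**Per-step procedure.** In round $t$, let
$$\beta_t=\sqrt\lambda+\sqrt{2\log(1/\delta)+\log(\det V_{t-1}/\lambda^d)}.$$

1. Draw $\zeta_t\sim P_\zeta$ independently of everything so far. Form $\theta_t=\mu_{t-1}+\kappa\beta_tA_{t-1}\zeta_t$ and play $X_t\in\arg\max_{x\in\mathcal X_t}\langle x,\theta_t\rangle$, breaking ties measurably.
2. Observe $Y_t$, draw a *perturbation* $z_t\in\mathbb R^M$, and set
$$
V_t=V_{t-1}+X_tX_t^\top,\qquad V_t\mu_t=V_{t-1}\mu_{t-1}+X_tY_t,\qquad V_tA_t=V_{t-1}A_{t-1}+X_tz_t^\top. \tag{1}
$$

## 4 Theoretical Analysis

We work under the hypotheses of Li et al. (2025). The normalization $\|\theta^*\|\le1$ is implicit in their choice of $\beta_t$. Let $\mathcal F_{t-1}$ be the $\sigma$-field of everything that precedes the draw of $z_t$, including $A_{t-1}$ and $X_t$.

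**Assumption 4.1.** All actions and $\theta^*$ have norm at most $1$, and $\|z_t\|=1$ almost surely. For all $s\in\mathbb R$ and $u\in\mathbb R^M$,
$$
\mathbb E[e^{s\epsilon_t}\mid\mathcal H_t,X_t]\le e^{s^2/2},\qquad
\mathbb E[e^{\langle u,z_t\rangle}\mid\mathcal F_{t-1}]\le e^{\|u\|^2/(2M)}.
$$

Define
$$
L=d\log\Bigl(1+\frac{T}{d\lambda}\Bigr),\qquad \beta=\sqrt\lambda+\sqrt{2\log(1/\delta)+L}.
$$
If $V_0\succeq\lambda I$ and $t\le T$, then $V_0^{-1/2}V_tV_0^{-1/2}$ has trace at most $d+T/\lambda$. The AM–GM inequality for its eigenvalues gives
$$
\det V_t\le e^L\det V_0. \tag{2}
$$
In particular, $\beta_t\le\beta$.

### 4.1 Key Lemma: Covariance Tracking by Volume

**Lemma 4.2 (Covariance tracking).** *Suppose Assumption 4.1 holds, allow any deterministic $V_0\succeq\lambda I$, and let*
$$
M\ge 80L+160\bigl(d\log4+\log(8/\delta)\bigr). \tag{3}
$$
*Then, with probability at least $1-\delta/2$, every $t\in\{0,\dots,T\}$ satisfies*
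$$
\tfrac12\Sigma_t\preceq A_tA_t^\top\preceq\tfrac32\Sigma_t. \tag{4}
$$

**Significance.** Let $s_{\min}^2$ and $s_{\max}^2$ be the extreme eigenvalues of $V_0$. Li et al. (2025) assume
$$
M\ge320\Bigl(d\log\frac{2+96\sqrt{s_{\max}^2+T}/s_{\min}}{\delta}+\log\bigl(1+T/s_{\min}^2\bigr)\Bigr). \tag{5}
$$
With $\lambda=s_{\min}^2$, the right side of (3) is at most $160\,d\log\bigl(32\sqrt{1+T/\lambda}/\delta\bigr)$. This is less than half the right side of (5), so Lemma 4.2 implies their tracking lemma.

**Proof sketch.** Condition (4) says that a certain quadratic form $Q_t$ is at most $1/2$ in absolute value on the ellipsoid $K_t=\{a:\|a\|_{V_t}\le1\}$. Call $a$ *bad* if $|Q_t(a)|>1/4$ at some time when $a\in K_t$. Each vector is bad with probability at most $2e^{-M/160}$, so the bad set has small expected volume. If (4) fails, however, bad vectors fill at least a $\frac12 4^{-d}$ fraction of $K_t$. Appendix A gives the proof.

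### 4.2 Regret Bound

The reference distribution enters through two numbers:
$$
p=\inf_{\|v\|=1}\mathbb P\bigl(\kappa\langle v,\zeta\rangle\ge\sqrt2\bigr),\qquad
\rho^2=\sup_U\ \mathbb E\sup_{v\in U}\langle v,\zeta\rangle^2 .
$$
Here $U$ ranges over sets of at most $|\mathcal X|$ unit vectors in $\mathbb R^M$, with no restriction on size if $\mathcal X$ is infinite. For the default choice $\kappa=\sqrt2$, the number $p$ is the anti-concentration probability $\inf_v\mathbb P(\langle v,\zeta\rangle\ge1)$ used by Li et al. (2025).

**Theorem 4.3 (Regret of Linear Ensemble++).** *Suppose Assumption 4.1 holds, $M$ satisfies (3), $p>0$ and $\rho<\infty$. Then, with probability at least $1-2\delta$,*
$$
\mathrm{Regret}(T)\le3\Bigl(1+\frac1p\Bigr)\Bigl[(1+2\kappa\rho)\,\beta\sqrt{TL}+\sqrt{T\log(2/\delta)}\Bigr]. \tag{6}
$$

The proof is in Appendix B. The reference distributions of Ensemble++ are isotropic, so $\rho\ge1$. Treating $\kappa$ and $\sqrt\lambda$ as constants, (6) becomes
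$$
O\Bigl(\Bigl(\frac\rho p+\rho\Bigr)\sqrt{T\bigl(\log\tfrac1\delta+L\bigr)L}+\frac1p\sqrt{T\log\tfrac1\delta}\Bigr).
$$
This is the bound of Li et al. (2025), who likewise absorb $\sqrt\lambda$ and who abbreviate $L$ to $d\log\frac{T}{d\lambda}$.

**Reference distribution choices.** Appendix C verifies the following bounds for $\kappa=\sqrt2$. They have the same orders as the entries of the original Table 1.

| $P_\zeta$ | Upper bound on $\rho^2$ | Lower bound on $p$ |
|---|---|---|
| Gaussian, $\mathcal N(0,I_M)$ | $\min\{M,\,4\log(2\lvert\mathcal X\rvert)\}$ | $1/10$ |
| Sphere, uniform on $\sqrt M\,\mathbb S^{M-1}$ | $\min\{M,\,4\log(2\lvert\mathcal X\rvert)\}$ | $1/10$ |
| Cube, uniform on $\{\pm1\}^M$ | $\min\{M,\,4\log(2\lvert\mathcal X\rvert)\}$ | $7/64$ |
| Coordinate, uniform on $\{\pm\sqrt M e_i\}$ | $M$ | $1/(2M)$ |

Fix $\lambda$ and $\delta$, and take $M=O(d\log T)$ satisfying (3). The first three distributions give regret $O((d\log T)^{3/2}\sqrt T)$ on compact action sets and $O(d\sqrt{T\log|\mathcal X|}\log T)$ on finite ones. The Coordinate distribution gives $O((d\log T)^{5/2}\sqrt T)$.

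### 4.3 Inflation and Comparative Analysis

**The inflation constant.** The original theorem defers the inflation to its Appendix D, which takes $\kappa=1$. The optimism argument there needs the event $\{\langle v,\zeta\rangle\ge\sqrt2\}$, but it uses a lower bound for the probability of the larger event $\{\langle v,\zeta\rangle\ge1\}$. Taking $\kappa=\sqrt2$ corrects this step and leaves the stated bound unchanged.

Theorem 4.3 holds for every $\kappa$. At $\kappa=1$ it still gives the rates above for the Gaussian and Sphere distributions. For Cube and Coordinate at $\kappa=1$ we have $p=0$, and neither the original argument nor ours applies.

**Comparison of the proofs.**

| Task | Li et al. (2025), with Li (2024) | This paper |
|---|---|---|
| One vector | Relative error, by stopping and a self-normalized mixture bound | Additive error, by stopping and a Chernoff bound |
| Initialization | Classical JL lemma, a first net, and conditioning | First term of the same supermartingale |
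| All vectors | A second net of mesh $O(T^{-1/2})$, perturbation estimates for Rayleigh quotients, and a self-bounding norm inequality | Parallelogram law and Fubini's theorem |
| Regret | General regret theorem with two families of clipped confidence bounds and tail bounds for $\zeta_t$ | One inequality between two samples |

Both regret arguments also use the standard confidence ellipsoid, the elliptical potential bound and Azuma's inequality.

## 5 Concluding Remarks

Covariance tracking under adaptive data follows from comparing an expected volume with a guaranteed one. The horizon enters only through the shrinkage of the ellipsoid, $\operatorname{vol}K_0/\operatorname{vol}K_T=(\det V_T/\det V_0)^{1/2}$. The sufficient ensemble size is therefore governed by the same log-determinant as the confidence radius.

**Future directions.** The factor $4^d$ ties the argument to finite dimension. It would be useful to know whether averaging against a Gaussian measure gives an equally short proof for kernel models.

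## Appendix A. Technical Details for Lemma 4.2

Put $S_t=V_tA_t$. By (1), $S_t=S_{t-1}+X_tz_t^\top$, and the columns of $S_0$ are independent $\mathcal N(0,V_0/M)$ vectors. Define
$$
Q_t(a)=\|S_t^\top a\|^2-\|a\|_{V_t}^2,\qquad K_t=\{a\in\mathbb R^d:\|a\|_{V_t}\le1\}.
$$
Multiplying (4) by $V_t$ on both sides shows that it is equivalent to $\max_{K_t}|Q_t|\le1/2$. The ellipsoids $K_t$ decrease with $t$, so the random set
$$
B=\bigcup_{t=0}^T\bigl\{a\in K_t:|Q_t(a)|>\tfrac14\bigr\}
$$
lies in the deterministic ellipsoid $K_0$.

### A.1 A Fixed Vector Is Rarely Bad

Fix $a\in K_0$, and write $Q_t=Q_t(a)$ and $v_t=\|a\|_{V_t}^2$. Since $\|z_t\|=1$,
$$
v_t-v_{t-1}=\langle a,X_t\rangle^2,\qquad Q_t-Q_{t-1}=2\langle a,X_t\rangle\,\langle S_{t-1}^\top a,z_t\rangle. \tag{7}
$$
Let $\tau$ be the first $t\in\{0,\dots,T-1\}$ with $|Q_t|>1/4$ or $v_{t+1}>1$, and let $\tau=T$ if there is none. This is a stopping time because $v_{t+1}$ is $\mathcal F_t$-measurable. We always have $v_\tau\le1$, and $a\in B$ implies $|Q_\tau|>1/4$.

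Let $\eta=\pm M/20$. On $\{t\le\tau\}$ we have $\|S_{t-1}^\top a\|^2=v_{t-1}+Q_{t-1}\le5/4$. On this event, (7) and Assumption 4.1 give
$$
\mathbb E\bigl[e^{\eta(Q_t-Q_{t-1})}\mid\mathcal F_{t-1}\bigr]\le\exp\Bigl(\frac{5\eta^2}{2M}(v_t-v_{t-1})\Bigr)=e^{M(v_t-v_{t-1})/160}.
$$
At time zero, $Q_0$ has the law of $v_0(\chi_M^2/M-1)$. Put $y=\eta v_0/M$. Since $e^{-y}(1-2y)^{-1/2}\le e^{2y^2}$ for $|y|\le1/4$,
$$
\mathbb E\,e^{\eta Q_0}=\bigl(e^{-y}(1-2y)^{-1/2}\bigr)^M\le e^{Mv_0^2/200}\le e^{Mv_0/160}.
$$
Thus $\exp(\eta Q_t-Mv_t/160)$, stopped at $\tau$, is a supermartingale with mean at most $1$. It follows that $\mathbb E\,e^{\eta Q_\tau}\le e^{M/160}$. Markov's inequality, applied for both signs of $\eta$, gives
$$
\mathbb P(a\in B)\le2e^{M/160-M/80}=2e^{-M/160}. \tag{8}
$$

### A.2 A Failure Makes Many Vectors Bad

Suppose (4) fails at time $t$. Choose $u\in K_t$ maximizing $|Q_t|$, and let $m=|Q_t(u)|>1/2$. For any $b\in\frac14K_t$, both points $\frac34u\pm b$ lie in $K_t$, and $|Q_t(b)|\le m/16$. By the parallelogram law,
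$$
\bigl|Q_t(\tfrac34u+b)+Q_t(\tfrac34u-b)\bigr|=2\bigl|\tfrac9{16}Q_t(u)+Q_t(b)\bigr|\ge m>\tfrac12 .
$$
At least one of the two points therefore belongs to $B$. Hence the set $\{b:\frac34u+b\in B\}$ and its reflection through the origin together cover $\frac14K_t$. Since $\operatorname{vol}K_t$ is proportional to $(\det V_t)^{-1/2}$, inequality (2) gives
$$
\operatorname{vol}B\ge\tfrac12\,4^{-d}\operatorname{vol}K_t\ge\tfrac12\,4^{-d}e^{-L/2}\operatorname{vol}K_0. \tag{9}
$$

### A.3 Combining the Two Bounds

By (8) and Fubini's theorem, $\mathbb E\operatorname{vol}B\le2e^{-M/160}\operatorname{vol}K_0$. By (9) and Markov's inequality,
$$
\mathbb P\bigl(\text{(4) fails for some }t\le T\bigr)\le4^{d+1}e^{L/2-M/160}\le\delta/2,
$$
where the last step is (3). $\qquad\blacksquare$

## Appendix B. Technical Details for Theorem 4.3

### B.1 Good Rounds

Call round $t$ *good* if (4) holds at time $t-1$ and
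$$
\|\mu_{t-1}-\theta^*\|_{V_{t-1}}\le\beta_t. \tag{10}
$$
With probability at least $1-\delta$, (10) holds for all $t$ (Abbasi-Yadkori et al., 2011, Theorem 2). We recall their argument for completeness.

Let $N_t=\sum_{s\le t}\epsilon_sX_s$. For each $a$, the process $\exp\bigl(\langle a,N_t\rangle-\frac12\sum_{s\le t}\langle a,X_s\rangle^2\bigr)$ is a supermartingale starting at $1$. So is its average over $a\sim\mathcal N(0,I/\lambda)$, which equals $(\lambda^d/\det V_t)^{1/2}\exp(\frac12\|N_t\|_{\Sigma_t}^2)$. By Ville's inequality, this average stays below $1/\delta$ with probability at least $1-\delta$. Then (10) follows from $\mu_t-\theta^*=\Sigma_t(N_t-\lambda\theta^*)$ and $\lambda\|\theta^*\|_{\Sigma_t}\le\sqrt\lambda$.

Together with Lemma 4.2, this shows that all rounds are good with probability at least $1-3\delta/2$.

### B.2 Regret in One Round

Set
$$
C=(1+2\kappa\rho)\beta,\qquad q=1+\frac1p,\qquad h=C\sqrt{T/L},\qquad W_t=\min\{h\|X_t\|_{\Sigma_{t-1}}^2,\,2\}.
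$$
Note that $q\ge2$, and that $h\ge1$ because $C\ge\sqrt L$. Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $\zeta_t$. This information determines $\mathcal X_t$ and whether round $t$ is good.

**Claim.** *In a good round, $\mathbb E_t\Delta_t\le q\,(C^2/h+\mathbb E_tW_t)$.*

*Proof.* Fix the past, and write $A,\Sigma,\mu$ for their values at time $t-1$. For each $x\in\mathcal X_t$, write $A^\top x=\|A^\top x\|\,v_x$ with $v_x$ a unit vector. A reference vector $\zeta$ determines the sample $\theta$, the action $X$ and its regret $\Delta$. It also determines
$$
w=\|X\|_\Sigma,\qquad c=\beta\Bigl(1+2\kappa\sup_{x\in\mathcal X_t}|\langle v_x,\zeta\rangle|\Bigr),\qquad g=c^2/h+\min\{hw^2,2\}.
$$
The definition of $\rho$ gives $\mathbb E c^2\le C^2$. By (10) and the upper bound in (4),
$$
|\langle x,\theta-\theta^*\rangle|\le c\,\|x\|_\Sigma\qquad\text{for all }x\in\mathcal X_t. \tag{11}
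$$

Let $x^*$ be an optimal action. Draw $\zeta'$ independently from $P_\zeta$ conditioned on $\kappa\langle v_{x^*},\zeta'\rangle\ge\sqrt2$, and use primes for the quantities it determines. The conditioning event has probability at least $p$ and $g\ge0$, so $\mathbb Eg'\le\mathbb Eg/p$. By the lower bound in (4) and by (10),
$$
\langle X',\theta'\rangle\ge\langle x^*,\theta'\rangle\ge\langle x^*,\mu\rangle+\beta_t\|x^*\|_\Sigma\ge\langle x^*,\theta^*\rangle .
$$
Also $\langle X,\theta\rangle\ge\langle X',\theta\rangle$, since $X$ is greedy for $\theta$. These two facts, followed by (11) and AM–GM, give
$$
\Delta\le\langle X',\theta'-\theta\rangle+\langle X,\theta-\theta^*\rangle\le(c'+c)w'+cw\le\frac{c^2+c'^2}{h}+hw^2+hw'^2 .
$$
Since also $\Delta\le2$, we obtain $\Delta\le g+g'$. Taking expectations gives $\mathbb E\Delta\le q\,\mathbb Eg$, which proves the claim. $\square$

### B.3 Summing over Rounds

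Let $D_t=\mathbf 1\{t\text{ is good}\}(\Delta_t-qW_t)$. The claim gives $\mathbb E_tD_t\le qC^2/h$. Each $D_t$ lies in $[-2q,2]$, an interval of length at most $3q$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$
\sum_{t=1}^TD_t\le qTC^2/h+3q\sqrt{T\log(2/\delta)}. \tag{12}
$$
Next, $\det V_t=(1+\|X_t\|_{\Sigma_{t-1}}^2)\det V_{t-1}$, and $\min\{s,2\}\le2\log(1+s)$ for $s\ge0$. Using $h\ge1$ and (2),
$$
\sum_{t=1}^TW_t\le2h\log\frac{\det V_T}{\det V_0}\le2hL .
$$
With probability at least $1-2\delta$, all rounds are good and (12) holds. On that event,
$$
\mathrm{Regret}(T)\le q\Bigl(\frac{TC^2}h+2hL\Bigr)+3q\sqrt{T\log(2/\delta)}=3q\Bigl(C\sqrt{TL}+\sqrt{T\log(2/\delta)}\Bigr).
$$
This is (6). $\qquad\blacksquare$

## Appendix C. Concentration and Anti-concentration

This appendix evaluates $\rho$ and $p$ for the distributions in Section 4.2. It is not used in the proof of Theorem 4.3.

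**Concentration.** Every isotropic distribution satisfies $1\le\rho^2\le\mathbb E\|\zeta\|^2=M$.

The Gaussian, Cube and Sphere distributions are also $1$-sub-Gaussian. For Cube, this follows from $\cosh s\le e^{s^2/2}$. For Sphere, a standard Gaussian vector has the law of $r\zeta$, with $r\ge0$ independent of $\zeta$ and $\mathbb Er^2=1$. Since $\mathbb Er^{2k}\ge1$, the even moments of $\langle v,\zeta\rangle$ are at most the Gaussian ones, and its odd moments vanish.

In these three cases, let $v$ be a unit vector and let $G\sim\mathcal N(0,1)$ be independent of $\zeta$. Then
$$
\mathbb E\,e^{\langle v,\zeta\rangle^2/4}=\mathbb E\,e^{G\langle v,\zeta\rangle/\sqrt2}\le\mathbb E\,e^{G^2/4}=\sqrt2 .
$$
Jensen's inequality and a sum over $v\in U$ give $e^{\rho^2/4}\le\sqrt2\,|\mathcal X|$.

**Anti-concentration for $\kappa=\sqrt2$.** Fix a unit vector $v$.

- *Gaussian and Sphere.* The variable $\langle v,\zeta\rangle$ is symmetric with density at most $1/\sqrt{2\pi}$. For Sphere with $M\ge3$, the maximum of the density is $\Gamma(\frac M2)/\bigl(\sqrt{\pi M}\,\Gamma(\frac{M-1}2)\bigr)$, and the bound follows from $\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$. Hence $p\ge\frac12-\frac1{\sqrt{2\pi}}>\frac1{10}$.
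- *Cube.* Hollom and Portier (2023) prove that $\mathbb P(|\langle v,\zeta\rangle|\ge1)\ge7/32$ for every unit $v$. By symmetry, $p\ge7/64$. The original table lists the two-sided constant.
- *Coordinate.* Some coordinate satisfies $|v_i|\ge1/\sqrt M$, so $p\ge1/(2M)$.

**Anti-concentration for $\kappa=1$.** For the Gaussian distribution, $p=\mathbb P(G\ge\sqrt2)>0$. For Sphere, $p$ is positive for every $M\ge3$ and converges to the Gaussian value as $M\to\infty$. It is therefore bounded below by an absolute constant.
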